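\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\RR}{\mathbb R}
\newcommand{\lo}{\underline\sigma}
\newcommand{\hi}{\bar\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Sharp Integrability Exponent of Upper Moments for a Class of Highly Nonlinear Delay Equations Driven by $G$-Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a single probability measure, a Lyapunov functional that dissipates $|x|^p$ makes the $p$th moment integrable in time. For scalar highly nonlinear delay equations with additive $G$-Brownian noise, the delay-dependent criterion of Fei, Fei, Mao and Yan gives this conclusion for the lower moment. We determine what the criterion gives for the upper moments. Let $p\ge2$ and $0<\lo<\hi$. Under its hypotheses, with one power of $\hi$ in the delay bound corrected, $\int_0^\infty\hE|X(t)|^r\,dt$ is finite for all $r\ge p(p+2)/4$, every upper moment tends to zero, and the solution tends to zero quasi surely. The exponent is optimal. For each $p\ge2$, each positive delay and each such volatility interval, we construct an equation with time-dependent coefficients that meets the hypotheses and for which the integral diverges whenever $0<r<p(p+2)/4$.

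\medskip\noindent{\small\bf MR Subject Classification:} 60H10, 34K50.
\end{abstract}

\section{Introduction}

Peng's $G$-expectation $\hE$ models a noise whose volatility is known only to lie in an interval $[\lo,\hi]$; see \cite{Peng,DHP}. It is a supremum of linear expectations, one for each volatility scenario, so it does not commute with integration in time. Write $\mathcal E[\xi]=-\hE[-\xi]$. The classical property $\int_0^\infty E|X(t)|^pdt<\infty$, often called $H_\infty$ stability, then has several counterparts:
\begin{equation}\label{chain}
\int_0^\infty\mathcal E|X(t)|^pdt\ \le\ \mathcal E\int_0^\infty|X(t)|^pdt\ \le\ \hE\int_0^\infty|X(t)|^pdt\ \le\ \int_0^\infty\hE|X(t)|^pdt .
\end{equation}
In the last one, the worst scenario may depend on the time of observation.

Fei, Hu, Mao and Shen \cite{FHMS} proved delay-dependent $H_\infty$ stability of highly nonlinear hybrid equations under one probability measure. In the $G$-framework, Li, Lin and Lin \cite{LLL} developed Lyapunov conditions for equations without delay, and Peng, Zhou, Lin and Mao \cite{PZLM} obtained quasi sure convergence from invariance principles. For stochastic differential delay equations driven by $G$-Brownian motion ($G$-SDDEs), existence and stability with highly nonlinear coefficients are treated in \cite{FFY}. Exponential and practical stability are studied in \cite{DFFM,Lu,CEH}.

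The work closest to ours is that of Fei, Fei, Mao and Yan \cite{FFMY}, who carried the criterion of \cite{FHMS} over to $G$-SDDEs. Their Corollary 3.8 bounds the first two quantities in (\ref{chain}). Their Proposition 3.9 asserts that $\hE|X(t)|^p\to0$, under restrictions on $p$. Its proof combines uniform continuity of the upper moment with integrability of the lower moment. This leaves a gap, which finiteness of the last quantity in (\ref{chain}) would close.

We show that this quantity can be infinite, and we find the exact range of exponents for which the criterion guarantees integrability. The threshold is
\[
p^*=\frac{p(p+2)}4 ,
\]
which exceeds $p$ as soon as $p>2$. For instance, for every $\tau>0$ there is an equation
\[
dX(t)=[-X^3(t)+f_0(X(t),t)]\,dt+g(X(t),X(t-\tau),t)\,d\langle B\rangle(t)+\tfrac12e^{-t}dB(t),
\]
with $f_0,g$ bounded and uniformly Lipschitz in the state, that satisfies the criterion with $p=6$. Its solutions have $\hE\int_0^\infty X^6dt<\infty$, yet $\int_0^\infty\hE|X|^rdt$ is finite only for $r\ge12$. We know of no earlier determination of such a threshold.

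Our contributions are the following.

(i) Under the hypotheses of \cite{FFMY}, corrected as in Remark \ref{compare} and with $p\ge2$ and $\lo<\hi$, the function $t\mapsto(\hE|X(t)|^k)^{1/k}$ belongs to $L^{p^*}(\RR_+)$ for every $k>0$.

(ii) Under the same hypotheses, all upper moments tend to zero. This closes the gap above and needs no relation between $p$ and the growth of the coefficients.

(iii) An example with time-dependent coefficients shows that $p^*$ cannot be lowered for any $k$, however small the delay and the ambiguity are.

Section 2 collects notation and elementary lemmas. Section 3 proves (i) and (ii), Section 4 constructs the example, and Section 5 concludes.

\section{Notations and Preliminaries}

Fix $0<\lo<\hi<\infty$ and put $G(\alpha)=\frac12(\hi^2\alpha^+-\lo^2\alpha^-)$. Let $B$ be the canonical process on the continuous real paths starting at $0$. Let $\mathcal P$ consist of the laws under which $B$ is a martingale with
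\[
d\langle B\rangle(t)=a(t)\,dt,\qquad \lo^2\le a(t)\le\hi^2 .
\]
We use the representation $\hE=\sup_{P\in\mathcal P}E^P$ of the $G$-expectation (cf.\ \cite{DHP,Peng}). A property holds quasi surely (q.s.) if it holds almost surely under every $P\in\mathcal P$. Our lower bounds use only deterministic step functions $a$, so they also apply to the smaller representing families in the literature.

Write $\|\xi\|_k=(\hE|\xi|^k)^{1/k}$. For $k\ge1$ these norms satisfy the inequalities of Minkowski and H\"older. If $\xi\ge0$ is bounded, $k,s\ge1$ and $c>0$, then
\begin{equation}\label{norm}
\|\xi\|_k+c\|\xi\|_k^s\le\|\xi+c\xi^s\|_k .
\end{equation}
Indeed, for $m=(E^P\xi^k)^{1/k}$ we have $m^k+cm^{k-1+s}\le E^P[\xi^{k-1}(\xi+c\xi^s)]\le m^{k-1}\|\xi+c\xi^s\|_k$.

Fix $\tau>0$ and $q\ge p\ge2$. Put $\nu=(p+2)/2$, so that $p^*=\nu p/2$, and $\sat(x)=(x\wedge1)\vee(-1)$. Positive constants $c,C$ may change from line to line and never depend on $P$. We divide time into blocks by setting
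\[
t_j=3j\tau,\qquad I_j=[t_j,t_{j+1}],\qquad I_j^*=[t_j-\tau,t_{j+1}]\qquad(j\ge0).
\]
For a deterministic continuous function $h$, let $Z(t)=\int_0^te^{s-t}h(s)\,dB(s)$ for $t\ge0$ and $Z(t)=0$ for $t<0$. Thus $dZ=-Z\,dt+h\,dB$. Put
\[
\zeta_j=\sup_{I_j^*}|Z|,\qquad \chi_j=\zeta_j^2+\zeta_j^{2q}.
\]

\begin{lemma}\label{OU}
If $h\in L^2(\RR_+)$, then $\sum_j\|\zeta_j\|_k^2<\infty$ and $\sum_j\|\chi_j\|_k<\infty$ for all $k\ge1$.
\end{lemma}

\begin{proof}
The Burkholder--Davis--Gundy inequality gives $\|\zeta_j\|_k^2\le C_k\int_0^{t_{j+1}}e^{2(s-t_j)}h^2(s)\,ds$. Sum over $j$. The second claim follows from the first, applied with $2qk$ in place of $k$.
\end{proof}

For an absolutely continuous function $y$, define
\[
\ell(y)=|y|^p+|\dot y|^2,\qquad e_j(y)=\int_{I_j}\ell(y)\,dt .
\]

\begin{lemma}\label{elem}
For $s\le t$ we have $\big||y(t)|^\nu-|y(s)|^\nu\big|\le\nu\int_s^t\ell(y)$. In particular, if $S=\int_0^\infty\ell(y)<\infty$, then $y(t)\to0$ and $\sup_{t\ge0}|y|^\nu\le\nu S$. If $|y|\le1$ on $I_j$, then $\sup_{I_j}|y|^p\le Ce_j(y)$.
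\end{lemma}

\begin{proof}
The derivative of $|y|^\nu$ has modulus $\nu|y|^{p/2}|\dot y|\le\nu\ell(y)$. Where $|y|\le1$, the derivative of $|y|^p$ has modulus at most $p\,\ell(y)$, because $p-1\ge p/2$. For the last claim, compare $|y|^p$ with its mean over $I_j$.
\end{proof}

\begin{lemma}\label{seq}
Let $s\ge1$, $c>0$, and let $b_j\ge0$ be summable. Suppose that numbers $\lambda_{n,L}\in[0,C_0]$, $1\le L\le n-1$, satisfy
\[
\lambda_{n,L}+c\lambda_{n,L}^s\le\lambda_{n,L+1}+b_{n-L-1}+b_{n+L+1}\qquad(1\le L\le n-2).
\]
Then $\sum_{n\ge2}\lambda_{n,1}^s<\infty$.
\end{lemma}

\begin{proof}
The function $\Psi(u)=u+cu^s$ is increasing and superadditive on $\RR_+$. Fix $N$. Set $v_0=C_0$ and $w_{2N+1}=0$, and define
\[
\Psi(v_j)=v_{j-1}+b_j,\qquad\Psi(w_j)=w_{j+1}+b_j\qquad(1\le j\le2N).
\]
Telescoping gives $c\sum_{j=1}^{2N}(v_j^s+w_j^s)\le C_0+2\sum_jb_j$. For $n\le N$ we claim that $\lambda_{n,L}\le v_{n-L-1}+w_{n+L+1}$. This holds for $L=n-1$. If it holds for $L+1$, then
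\[
\Psi(\lambda_{n,L})\le\Psi(v_{n-L-1})+\Psi(w_{n+L+1})\le\Psi(v_{n-L-1}+w_{n+L+1}),
\]
so it holds for $L$. Hence $\sum_{n\le N}\lambda_{n,1}^s$ is bounded independently of $N$.
\end{proof}

\section{Integrability of the Upper Moments of $G$-SDDEs}

Let $f,g:\RR^2\times\RR_+\to\RR$ be Borel, let $h$ be deterministic and continuous, and let $\delta:\RR_+\to[0,\tau]$ be differentiable with $\dot\delta\le\bar\delta<1$. For a function or process $Y$ we abbreviate
\[
Y_\delta(t)=Y(t-\delta(t)),\qquad f_Y(t)=f(Y(t),Y_\delta(t),t),\qquad g_Y(t)=g(Y(t),Y_\delta(t),t).
\]
We study the $G$-SDDE
\begin{equation}\label{sdde}
dX(t)=f_X(t)\,dt+g_X(t)\,d\langle B\rangle(t)+h(t)\,dB(t),\qquad t\ge0,
\end{equation}
with deterministic initial data $\eta\in C([-\tau,0];\RR)$.

\begin{assp}\label{A1}
The functions $f,g$ are locally Lipschitz in $(x,y)$, uniformly in $t$. For some $K$ and $q$,
\[
|f(x,y,t)|\vee|g(x,y,t)|\le K(1+|x|^q+|y|^q),\qquad|h(t)|\le K .
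\]
\end{assp}

\begin{assp}\label{A2}
There are $p\ge2$, functions $U\in C^{2,1}(\RR\times\RR_+;\RR_+)$ and $U_1\in C(\RR\times[-\tau,\infty);\RR_+)$, and positive numbers $c_0,\alpha_1,\alpha_2,\beta_1,\dots,\beta_4$, such that $\alpha_2<\alpha_1(1-\bar\delta)$, $U_1(x,t)\ge c_0|x|^p$, and
\begin{multline}\label{lyap}
\mathcal LU(x,y,t)+\beta_1U_x^2(x,t)+\beta_2f^2(x,y,t)+\beta_3g^2(x,y,t)+\beta_4h^2(t)\\
\le-\alpha_1U_1(x,t)+\alpha_2U_1(y,t-\delta(t))
\end{multline}
for all $x,y\in\RR$ and $t\ge0$. Here $\mathcal LU=U_t+U_xf(x,x,t)+G\big(2g(x,y,t)U_x+h^2U_{xx}\big)$.
\end{assp}

\begin{assp}\label{A3}
For some $\varpi>0$ we have $|f(x,x,t)-f(x,y,t)|\le\varpi|x-y|$. With $\theta=3\varpi^2/(4\beta_1)$,
\begin{equation}\label{delay}
\theta\tau^2\le\beta_2,\qquad\theta\hi^4\tau^2\le\beta_3,\qquad\theta\hi^2\tau\le\beta_4 .
\end{equation}
\end{assp}

Enlarging $K$ and $q$, we may take $q\ge p$.

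\begin{rmk}\label{compare}
These are the hypotheses of \cite[Corollary 3.8]{FFMY} for $p\ge2$, with three differences. We do not need their Khasminskii-type Assumption 3.2. We read their Assumption 3.1 as the usual Lipschitz condition in both state variables; a bar over $y$ is missing in its display. Finally, their condition (3.10) has $\hi^2$ where the middle inequality of (\ref{delay}) has $\hi^4$. Their version implies ours if $\hi\le1$. For $\hi>1$ their proof also needs $\hi^4$, since $|\int_0^\tau d\langle B\rangle|^2$ can equal $\hi^4\tau^2$.
\end{rmk}

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold. For all initial data, (\ref{sdde}) has a unique global solution, with the following properties.

{\rm(a)} $\hE\int_0^\infty|X(t)|^pdt<\infty$, and $X(t)\to0$ q.s.

{\rm(b)} For every $k>0$,
\[
\sum_{n\ge0}\Big\|\sup_{t\in I_n}|X(t)|\Big\|_k^{p^*}<\infty,\qquad p^*=\frac{p(p+2)}4 .
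\]
Consequently $\hE|X(t)|^k\to0$ and $\int_0^\infty\|X(t)\|_k^r\,dt<\infty$ for all $k>0$ and $r\ge p^*$. In particular, $\int_0^\infty\hE|X(t)|^rdt<\infty$ for $r\ge p^*$.
\end{theorem}

Part (a) comes from the usual semimartingale argument. For (b) we must compare different scenarios. The term $\beta_1U_x^2$ in (\ref{lyap}), which is there to absorb the delay, also absorbs an external forcing. This lets us splice pieces of different trajectories at a quadratic cost. The proof takes three lemmas.

Under $P\in\mathcal P$, call a continuous adapted process $Y$ a \emph{forced solution} if it has deterministic initial data and
\[
dY=(f_Y+ag_Y+D)\,dt+h\,dB ,
\]
where the forcing $D$ is progressively measurable with locally square integrable paths.

\begin{lemma}\label{energy}
Under Assumptions \ref{A1}--\ref{A3}, forced solutions do not explode, and $h\in L^2(\RR_+)$. There is $\gamma>0$ such that every forced solution satisfies
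\begin{equation}\label{gain}
\int_0^T\ell(Y-Z)\,dt\le\Xi+\gamma\int_0^TD^2dt\qquad\text{for all }T\ge0,\ P\text{-a.s.},
\end{equation}
with a random variable $\Xi\ge0$ for which $E^P\Xi^k\le C_k$ for all $k\ge1$. The constants $C_k$ depend on the initial data, but not on $P$ or $D$.
\end{lemma}

\begin{proof}
The noise is additive, so a unique maximal solution exists path by path. We first work before its explosion time. Let $M=\int U_xh\,dB$, where $U$ and its derivatives are evaluated at $(Y(t),t)$. We have $a(U_xg_Y+\frac12h^2U_{xx})\le G(2g_YU_x+h^2U_{xx})$ and
\[
\int_0^TU_1(Y_\delta(t),t-\delta(t))\,dt\le\frac1{1-\bar\delta}\int_{-\tau}^TU_1(Y(t),t)\,dt .
\]
Hence It\^o's formula, (\ref{lyap}) and $U\ge0$ give
\begin{multline}\label{ito}
\int_0^T\big(c|Y|^p+\beta_1U_x^2+\beta_2f_Y^2+\beta_3g_Y^2+\beta_4h^2\big)dt\\
\le C+M(T)+\int_0^T|U_x|\big(\varpi|Y-Y_\delta|+|D|\big)dt .
\end{multline}
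Put $\mathcal Iu(t)=\int_{(t-\tau)^+}^t|u|$, so that $\int_0^T(\mathcal Iu)^2\le\tau^2\int_0^Tu^2$. Then
\[
|Y-Y_\delta|\le\mathcal If_Y+\hi^2\mathcal Ig_Y+\mathcal ID+|N|,
\]
where $N(t)=\eta(0)-\eta((t-\delta(t))\wedge0)+\int_{(t-\delta(t))^+}^th\,dB$.

Apply $\varpi|U_x|A\le\frac25\beta_1U_x^2+\frac56\theta A^2$ with $A=\mathcal If_Y$ and with $A=\hi^2\mathcal Ig_Y$. Bound the remaining products by $\frac1{10}\beta_1U_x^2+C(N^2+D^2+(\mathcal ID)^2)$. By (\ref{delay}),
\begin{equation}\label{pre}
c\int_0^T(|Y|^p+f_Y^2+g_Y^2)\,dt\le C+C\int_0^T(N^2+D^2)\,dt+M^*,
\end{equation}
where $M^*=\sup_T\big(M(T)-\frac1{10}\beta_1\int_0^TU_x^2dt\big)$. Since $d\langle M\rangle\le K^2\hi^2U_x^2dt$, the exponential martingale inequality gives $P(M^*>u)\le e^{-cu}$. By (\ref{pre}), the drift of $Y$ would be square integrable up to a finite explosion time. So there is no explosion.

Next take $\eta=0$, $D=0$ and $a\equiv\lo^2$. In (\ref{ito}) apply $\varpi|U_x|A\le\frac13\beta_1U_x^2+\theta A^2$ with $A=\mathcal If_Y$, $\hi^2\mathcal Ig_Y$ and $|N|$. This gives $\beta_4\int_0^Th^2\le C+M(T)+\theta\int_0^TN^2$. Localizing and taking expectations, we obtain
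\[
(\beta_4-\theta\lo^2\tau)\int_0^Th^2dt\le C .
\]
The bracket is positive by (\ref{delay}) and $\lo<\hi$. Thus $h\in L^2$, and the Burkholder--Davis--Gundy inequality yields $\int_0^\infty\|N(t)\|_{2k}^2dt<\infty$.

Finally, $Y-Z$ has derivative $f_Y+ag_Y+D+Z$. So on $I_j$ we have $\ell(Y-Z)\le C(|Y|^p+f_Y^2+g_Y^2+D^2+\chi_j)$. Now (\ref{gain}) follows from (\ref{pre}) and Lemma \ref{OU}.
\end{proof}

A \emph{path} is a deterministic pair $(y,a)$, where $y$ is continuous on $[-\tau,\infty)$, $y\in H^1_{\rm loc}([0,\infty))$, and $a:\RR_+\to[\lo^2,\hi^2]$ is measurable. We usually omit $a$ from the notation. The \emph{defect} of the path and its size on a block are
\[
d_y=\dot y-f_y-ag_y,\qquad\Delta_j(y)=\int_{I_j}d_y^2\,dt .
\]
If $Y=y+Z$ has forcing $D$, then $D=\dot y-Z-f_Y-ag_Y$. Use the local Lipschitz condition when $\zeta_j\le1$ and the growth condition otherwise. This gives
\begin{equation}\label{Dd}
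|D(t)-d_y(t)|^2\le C\chi_j\qquad\text{if }t\in I_j\text{ and }|y(t)|\vee|y_\delta(t)|\le3 .
\end{equation}
Given a path, apply (\ref{gain}) to $Y=y+Z$ under the law with the deterministic volatility $a$, and take expectations. We obtain
\begin{equation}\label{det}
\int_0^T\big(\ell(y)-2\gamma d_y^2\big)dt\le C\qquad\text{if }|y|\le3\text{ and }y=0\text{ on }[-\tau,0],
\end{equation}
with $C$ independent of $T$ and of the path.

To \emph{splice $y_1$ to $y_2$ in block $j$}, put $s=t_j+\tau$ and follow $(y_1,a_1)$ up to time $s$. After $s$, use $a_2$ and
\[
\tilde y(t)=y_2(t)+(y_1(s)-y_2(s))\big(1-(t-s)/\tau\big)^+ .
\]
Suppose that $|y_1|\le1$ on $[t_j,s]$ and $|y_2|\le1$, and let $u=\sup_{[t_j,s]}|y_1-y_2|$. On $[t_j,\infty)$ we have $|\tilde y-y_2|\le u$ and $|\tilde y|\le3$. On $[t_{j+1}-\tau,\infty)$ we have $\tilde y=y_2$. Therefore
\begin{equation}\label{splice}
|d_{\tilde y}|\le|d_{y_2}|+Cu\,\mathbf 1_{[s,t_{j+1}]}\qquad\text{on }[s,\infty).
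\end{equation}

The next lemma localizes (\ref{det}) in time, with one summable error sequence for all paths. The numbers $\Phi_n$ in its proof are a variant of the required supply of Willems \cite{Wil}.

\begin{lemma}\label{local}
There are a path $z$ with $|z|\le1$ and a summable sequence $\mu_j\ge e_j(z)$ with the following property. For every path $y$ with $|y|\le1$ and all $0\le m<n$,
\begin{equation}\label{cacc}
\sum_{m<j<n}e_j(y)\le C(u_m^2+u_n^2)+C\sum_{j=m}^n\big(\mu_j+\Delta_j(y)\big),\qquad u_j:=\sup_{I_j}|y|+\sup_{I_j}|z| .
\end{equation}
\end{lemma}

\begin{proof}
Solve (\ref{sdde}) with $\eta=0$ and a constant volatility. Fix one sample of $x=X-Z$ for which $\int_0^\infty\ell(x)<\infty$ and $\sum_j\chi_j<\infty$, and set $z=\sat(x)$. By Lemma \ref{elem}, $z=x$ at all large times. Hence (\ref{Dd}) gives $\sum_j(e_j(z)+\Delta_j(z))<\infty$.

Call a path $w$ \emph{$n$-admissible} if $|w|\le3$, $w=0$ on $[-\tau,0]$, $w=z$ on $[t_n-\tau,\infty)$, and $w$ has the volatility of $z$ after $t_n$. Define
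\[
\Phi_n=\sup\Big\{\int_0^{t_n}\big(\ell(w)-2\gamma d_w^2\big)dt:\ w\text{ is $n$-admissible}\Big\}.
\]
Then $\Phi_0=0$, and $\Phi_n\le C$ by (\ref{det}). An $n$-admissible path is $(n+1)$-admissible, so $\Phi_{n+1}\ge\Phi_n-2\gamma\Delta_n(z)$. Thus the negative increments of $\Phi$ are summable. Since $\Phi$ is bounded above, so are the positive ones. We may therefore take
\[
\mu_j=|\Phi_{j+1}-\Phi_j|+\Delta_j(z)+e_j(z).
\]
Take any $m$-admissible path, splice it to $y$ in block $m$, and splice the result to $z$ in block $n$. The new path is $(n+1)$-admissible. By (\ref{splice}),
\[
\Phi_{n+1}\ge\Phi_m+\sum_{m<j<n}e_j(y)-C(u_m^2+u_n^2)-C\sum_{j=m}^n\big(\Delta_j(y)+\Delta_j(z)\big).
\]
This implies (\ref{cacc}).
\end{proof}

Lemma \ref{local} concerns bounded paths. To handle large values we show that a late departure from a neighbourhood of zero requires a definite defect.

\begin{lemma}\label{exit}
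There are $\e\in(0,\frac12)$ and $n_0\ge1$ with the following property. Let $y$ be a path with $|y|\le1$. If $m\ge n_0$, $\sup_{I_m}|y|\le\e$, $T\ge t_{m+1}$ and $|y(T)|=1$, then $\int_{t_m+\tau}^Td_y^2\,dt>\e$.
\end{lemma}

\begin{proof}
Realize all deterministic volatilities on one Wiener space by $B=\int\sqrt a\,dw$. Let
\[
\Gamma=\sup E\int_0^{T_0}\big(\ell(Y-Z)-\gamma D^2\big)dt .
\]
The supremum is over finite $T_0$, deterministic $a$, and forced solutions with zero initial data and $E\int_0^{T_0}D^2<\infty$. It is finite by Lemma \ref{energy}. Put $\kappa=1/(8\nu)$ and fix a choice with value greater than $\Gamma-\kappa$. Continue it after $T_0$ with $D=0$, and write $y^*=Y-Z$. Then $y^*(t)\to0$ a.s., by Lemmas \ref{energy} and \ref{elem}. So, given $\e$, for all large $m$ we have $t_m\ge T_0$, and the event
\[
A=\Big\{\sup_{[t_m,s]}|y^*|\le\e\Big\},\qquad s=t_m+\tau,
\]
has probability at least $\frac12$.

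Suppose that $y$ and $T$ are as in the statement but $\int_s^Td_y^2\le\e$. Keep the chosen process up to time $s$, and use the volatility of $y$ afterwards. On $A$, let $Y-Z$ be the splice of $y^*$ to $y$ in block $m$. Off $A$, continue with $D=0$. This defines a forced solution, because $A$ is known at time $s$.

Lemma \ref{elem} gives $\int_{t_{m+1}}^T\ell(y)\ge(1-\e^\nu)/\nu\ge4\kappa$. By (\ref{Dd}) and (\ref{splice}), the value of the new process at horizon $T$ is at least
\[
\Gamma-\kappa+2\kappa-C\Big(\e+\e^2+\sum_{j\ge m}\hE\chi_j\Big),
\]
where $C$ does not depend on $\e,m,y,T$. Choose $\e$ small and then $n_0$ large. For $m\ge n_0$ this value exceeds $\Gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $x=X-Z$ and $S=\int_0^\infty\ell(x)$. Lemma \ref{energy} gives global existence and $\|S\|_k<\infty$ for all $k$. Part (a) follows from Lemmas \ref{OU} and \ref{elem}.

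For (b) we may assume $k\ge1$. Let $y=\sat(x)$. Under each $P$, almost every sample of $(y,a)$ is a path, so Lemmas \ref{local} and \ref{exit} apply to it.

\emph{Step 1: large values.} For $n\ge1$ let $\Omega_n=\{\sup_{I_n^*}|x|\ge1\}$. Take $\e,n_0$ from Lemma \ref{exit}. By Lemma \ref{elem} applied to $y$, at most $C_1S$ blocks have $\sup_{I_j}|x|>\e$. Put $L_0=\lfloor C_1S\rfloor+2$.

Suppose that $\Omega_n$ occurs and $n-L_0\ge n_0$. Some $m\in[n-L_0,n-2]$ has $\sup_{I_m}|x|\le\e$. Let $T\le t_{n+1}$ be the first time after $t_{m+1}$ at which $|x|=1$. Then $y=x$ on $[t_m,T]$. Lemma \ref{exit} and (\ref{Dd}) with $D=0$ give $\e<C\sum_{j=n-L_0}^n\chi_j$. Allowing also for the case $n<n_0+L_0$, we conclude that
\[
\mathbf 1_{\Omega_n}\le C(1+S)^2\Big(\frac1{n^2}+\sum_{j=0}^n\frac{\chi_j}{(1+n-j)^2}\Big).
\]
By H\"older's inequality and Lemma \ref{OU},
\begin{equation}\label{bad}
\sum_n\|\mathbf 1_{\Omega_n}\|_k<\infty\qquad\text{for all }k\ge1 .
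\end{equation}
Off $\Omega_j$, (\ref{Dd}) gives $\Delta_j(y)\le C\chi_j$. On $\Omega_j$, the bounds $|y|\le1$ and $|\dot y|\le|\dot x|$ give $\Delta_j(y)\le C(1+S)$. Hence the random variables $b_j=\mu_j+\Delta_j(y)$ satisfy $\sum_{j\ge1}\|b_j\|_k<\infty$.

\emph{Step 2: nested windows.} We use a nonlinear form of the hole-filling argument \cite{Wid}. Put $\tilde e_j=e_j(y)+e_j(z)$. Then $u_j\le2$, and $u_j^p\le C\tilde e_j$ by Lemma \ref{elem}. For $1\le L\le n-1$ define
\[
Q_{n,L}=\sup_{I_n}|y|^\nu+\sum_{|j-n|<L}\tilde e_j .
\]
Since $\nu\ge2$ and $|y|\le1$, Lemma \ref{elem} gives $\sup_{I_n}|y|^\nu\le u_{n-L}^2+\nu\sum_{n-L<j\le n}e_j(y)$. Together with (\ref{cacc}), this yields a deterministic constant $C_2$ such that
\[
R_{n,L}:=\Big(Q_{n,L}-C_2\sum_{|j-n|\le L}b_j\Big)^+\le C_2(u_{n-L}^2+u_{n+L}^2)\le8C_2 .
\]
For $L\le n-2$ it follows that $cR_{n,L}^{p/2}\le\tilde e_{n-L}+\tilde e_{n+L}=Q_{n,L+1}-Q_{n,L}$. Hence
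\[
R_{n,L}+cR_{n,L}^{p/2}\le R_{n,L+1}+C_2(b_{n-L-1}+b_{n+L+1}),
\]
the case $R_{n,L}=0$ being trivial. By (\ref{norm}) and Minkowski's inequality, the same inequality holds with every random variable replaced by its norm $\|\cdot\|_k$. Lemma \ref{seq} gives $\sum_n\|R_{n,1}\|_k^{p/2}<\infty$.

Since $\sup_{I_n}|y|^\nu\le R_{n,1}+C_2(b_{n-1}+b_n+b_{n+1})$ and $p^*=\nu p/2$, we obtain
\[
\sum_n\Big\|\sup_{I_n}|y|\Big\|_k^{p^*}\le\sum_n\Big\|\sup_{I_n}|y|^\nu\Big\|_k^{p/2}<\infty .
\]
Finally, $\sup_{I_n}|X|\le\sup_{I_n}|y|+\zeta_n+(\nu S)^{1/\nu}\mathbf 1_{\Omega_n}$ for $n\ge1$, and $\sup_{I_0}|X|\le\zeta_0+(\nu S)^{1/\nu}$. As $p^*\ge2$, Lemma \ref{OU} and (\ref{bad}) complete the proof.
\end{proof}

\section{Sharpness Example for $G$-SDDEs}

\begin{theorem}\label{sharp}
Let $p\ge2$, $\tau>0$ and $0<\lo<\hi$. Take $\delta\equiv\tau$ and $h(t)=\frac12e^{-t}$. There are coefficients $f(x,t)$ and $g(x,y,t)$ that satisfy Assumptions \ref{A1}--\ref{A3} with this $p$, and all the hypotheses of \cite[Corollary 3.8 and Proposition 3.9]{FFMY}, such that for all initial data
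\[
\int_0^\infty\|X(t)\|_k^r\,dt=\infty\qquad\text{whenever }k>0\text{ and }0<r<p^* .
\]
In particular, $\int_0^\infty\hE|X(t)|^pdt=\infty$ if $p>2$.
\end{theorem}

The idea is as follows. Under low volatility the solution can wait near zero, on top of a hill of $U$ of width $\rho(t)$ and height of order $\rho^2(t)$, where $\rho\in L^p$. Raising the volatility releases it. The delayed term throws it across a trap into a slow oscillating current. By Lemma \ref{elem}, an energy of order $\rho^2$ can lift it no higher than order $\rho^{2/\nu}$, and the current is tuned to reach that height. The release time is free, so the upper moments see this height during a fixed proportion of all time.

\begin{proof}
Put
\[
\rho(t)=\big((t+t_*)\log^2(t+t_*)\big)^{-1/p},\qquad t\ge-\tau,
\]
with $t_*$ large. Then $\rho$ is decreasing and $\rho\in L^p$, but $\rho\notin L^{p'}$ for $0<p'<p$. We assume $p>2$ until Step 5.

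\emph{Step 1: the coefficients.} Define
\[
v=\rho^{2p/(p+2)},\qquad\e=\rho^{p/2},\qquad\vartheta(t)=\int_0^t(v/\rho)^2ds,\qquad\omega=\e^2+|\dot\rho|+h^2 .
\]
The function $\omega$ is integrable. Choose $t_*$ so large that, at all times,
\begin{equation}\label{small}
\e\le v\le\rho/4,\qquad\rho\le1,\qquad|\dot\rho|\le\e,\qquad\e^{p/2}\le\e/8,\qquad|\dot\e|\le\e/4 .
\end{equation}
Fix three smooth functions on $\RR$:
\begin{itemize}
\item $\phi_0$ is odd, nonnegative on $\RR_+$, supported in $[-3,3]$, and $\phi_0(\xi)=\xi$ on $[-2,2]$;
\item $\phi_1$ takes values in $[0,1]$, is supported in $[3,6]$, and equals $1$ on $[4,5]$;
\item $\psi$ is nondecreasing, equals $0$ on $(-\infty,4]$, and equals $1$ on $[5,\infty)$.
\end{itemize}
With $\xi=x/\rho(t)$, let
\[
A_0=\rho\phi_0(\xi),\quad A_1=\rho\phi_1(\xi),\quad A_2=v\psi(\xi),\quad A_3=|x|^{p/2}\sgn x,\quad J=|A_0(y,t-\tau)| .
\]
Put $\kappa=4/(\hi^2-\lo^2)$ and $\Lambda=2e^\tau(2+5/\tau)/\hi^2$, and define
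\begin{align*}
f(x,t)&=A_0-A_1+(2\cos\vartheta-1)A_2-A_3-2\e\sat(x/\e)-\kappa\lo^2\e,\\
g(x,y,t)&=\Lambda J\psi(\xi+3)+\kappa\e .
\end{align*}
The ratio $\rho(t-\tau)/\rho(t)$ is bounded. So $f+A_3$ and $g$ are bounded and globally Lipschitz in $(x,y)$, uniformly in $t$. This gives Assumption \ref{A1}.

In the notation of \cite{FFMY}, take $q_1=q_2=p$, $q=2p$ and $\bar U=H=|x|^{2p}$. Then
\[
\mathbb L\bar U\le-2p|x|^{2p-1+p/2}+C(1+|x|^{2p-1})\le C-|x|^{2p}.
\]
So their Assumption 3.2 holds with $c_2=1$ and $c_3=0$, and the exponent conditions of their Proposition 3.9 hold too. Since $f$ does not depend on $y$, we may take $\varpi$ arbitrarily small. Once Assumption \ref{A2} is verified, Assumption \ref{A3} and their condition (3.10) therefore follow.

\emph{Step 2: the Lyapunov function.} For $a\in[\lo^2,\hi^2]$ write $\DD W=W_t+FW_x$, where
\[
F=f+ag=A_0-A_1+(2\cos\vartheta-1)A_2-A_3+a\Lambda J\psi(\xi+3)+O(\e).
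\]
All estimates in this step are uniform in $x,y,t,a$. We combine three nonnegative $C^{2,1}$ functions.

First let $W_0=\rho^2\int_\xi^\infty\phi_0$. It vanishes for $|\xi|\ge3$, and $\partial_xW_0=-A_0$, $|\partial_tW_0|\le C|\dot\rho|$. For $|\xi|\le3$ we have $A_1=A_2=0$, $|A_3|\le C\e$ and $A_0\psi(\xi+3)\ge0$. So the delayed term has a favourable sign, and
\begin{equation}\label{W0}
\DD W_0\le-\tfrac12A_0^2+C\omega .
\end{equation}

Next let $W_1=\psi(\xi)\Pi$, where $\Pi=vx+2\rho^2(1-\sin\vartheta)$. Put $A_4=\psi'(\xi)\Pi/\rho$. This vanishes unless $4\le\xi\le5$, and $0\le A_4\le C\rho$. We have
\[
\partial_xW_1=A_2+A_4,\qquad\DD W_1=\psi(\xi)\,\DD\Pi+A_4(F-\xi\dot\rho).
\]
For $4\le\xi\le5$ we have $A_1=\rho$, so (\ref{small}) gives $F\le-\frac34\rho+C(J+\e)$. Since $-\frac34\rho\le-3v$, the bound $F\le(2\cos\vartheta-1)v+C(J+\e)$ holds for all $\xi\ge4$. In that region also $\partial_t\Pi\le-2v^2\cos\vartheta$, because $v$ and $\rho$ decrease. Thus $\DD\Pi\le-v^2+Cv(J+\e)$ for $\xi\ge4$. Young's inequality now gives
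\begin{equation}\label{W1}
\DD W_1\le-c(A_2^2+A_4^2)+C(J^2+\omega).
\end{equation}

Finally let $W_2=|x|^\nu/\nu+\rho^2\int_{-\infty}^\xi\phi_1$. Then $\partial_xW_2=A_1+A_3$ and $|\partial_tW_2|\le C|\dot\rho|$. As $A_1A_3\ge0$,
\begin{equation}\label{W2}
\DD W_2\le-\tfrac12(A_1^2+|x|^p)+C(A_0^2+A_2^2+J^2+\omega).
\end{equation}

Set $W=H_0W_0+H_1W_1+W_2$. Choose $H_1$ large first; this fixes the coefficient $C_3$ of $J^2$. Then choose $H_0$ large. By (\ref{W0})--(\ref{W2}),
\[
\DD W\le-\tfrac12(A_1^2+A_2^2+A_4^2+|x|^p)-(2C_3+3)A_0^2+C_3J^2+C\omega .
\]
Moreover $|W_{xx}|\le C(1+|x|^{p/2-1})$, so $\frac12\hi^2h^2|W_{xx}|\le\frac18|x|^p+Ch^2$. Also
\[
W_x^2+f^2+g^2+h^2\le C_4(A_0^2+A_1^2+A_2^2+A_4^2+|x|^p+J^2+\omega).
\]
Since $f$ does not depend on $y$, we have $\mathcal LW=\max_a(\DD W+\frac12ah^2W_{xx})$. Hence (\ref{lyap}) holds with $\beta_1=\dots=\beta_4=1/(8C_4)$, $\alpha_1=2$, $\alpha_2=1$, $\bar\delta=0$ and
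\[
U=W+C\int_t^\infty\omega(s)\,ds,\qquad U_1=\tfrac18|x|^p+(C_3+1)A_0^2 ,
\]
for $C$ large. Note that $U\ge|x|^\nu/\nu$, so $U$ is radially unbounded uniformly in $t$.

\emph{Step 3: waiting.} Let $P_0$ be the law with $a\equiv\lo^2$. We claim that
\begin{equation}\label{wait}
c_*:=P_0\big(|X(t)|\le\e(t)\text{ for all }t\ge1\big)>0 .
\end{equation}
The noise is additive and nondegenerate on $[0,1]$. By Girsanov's theorem, applied up to the exit from a large interval, the event $\{|X(1)|\le\e(1)/4\}$ has positive probability. Put $Z_1(t)=\frac12e^{-t}(B(t)-B(1))$. The event $\{|Z_1|\le\e/4\text{ on }[1,\infty)\}$ is independent of the first. It has positive probability, because $e^t\e(t)$ is positive and grows exponentially.

On the intersection of the two events let $u=X-Z_1$. As long as $|X|\le\e$, the drift of $X$ is $-X-A_3(X)$, so $\dot u=-u-A_3(X)$. At a first time with $|u|=\e/2$, (\ref{small}) would give $\frac d{dt}|u|\le-\frac38\e<\dot\e/2$, which is impossible. So $|X|\le\frac34\e$ on $[1,\infty)$, and (\ref{wait}) follows.

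\emph{Step 4: release.} We have $(\rho/v)^2=\rho^{-2(p-2)/(p+2)}$ and $0<2(p-2)<p(p+2)$. Hence $\vartheta(t)\to\infty$. Define $s=s_n$ by $\vartheta(s_n)=2\pi n$, and let $n$ be large. A subscript $0$ on $\rho,v,\e$ denotes the value at $s$. Put
\[
T=T_n=(\rho_0/v_0)^2,\qquad m=m_n=v_0T=\rho_0^{4/(p+2)} .
\]
Then $m^{p/2}=v_0$. As $n\to\infty$,
\[
\log s=o(T),\qquad T=o(s),\qquad\e_0=o(\rho_0),\qquad\rho_0=o(m),\qquad m=o(1).
\]
On $[s-\tau,s+7T]$ the functions $\rho,v,\e$ equal $1+o(1)$ times their values at $s$. In particular $s_{n+1}-s_n=(2\pi+o(1))T_n$.

Let $P_n$ be the law with $a=\lo^2$ before $s$ and $a=\hi^2$ after $s$. By (\ref{wait}) and Doob's inequality, the event
\[
|X(s)|\le\e_0,\qquad\sup_{t\ge s}\Big|\int_s^th\,dB\Big|\le e^{-s/2}
\]
has $P_n$-probability at least $c_*/2$. On this event put $u(t)=X(t)-\int_s^{t\vee s}h\,dB$. At times $t\in[s,s+T]$ with $|u(t)|\le1$, we have
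\begin{equation}\label{ode}
\dot u=A_0-A_1+(2\cos\vartheta-1)A_2-A_3+\hi^2\Lambda J\psi(\xi+3)+R,\qquad\tfrac32\e_0\le R\le7\e_0 ,
\end{equation}
with all terms evaluated at $(u(t),u(t-\tau),t)$. Indeed, $4\e-2\e\sat(x/\e)$ lies in $[2\e,6\e]$, and replacing $X$ by $u$ costs $O(e^{-s/2})=o(\e_0)$. We follow $u$ through three regions.

(a) Where $-\e_0\le u\le2\rho$, we have $A_0=u$ and $A_1=A_2=0$. Also $A_3$ has the sign of $u$, and $|A_3|\le|u|/2$. So (\ref{ode}) gives $\dot u\ge\frac12(u^++\e_0)$. Thus $u$ increases, and it first meets $\rho$ and $2\rho$ at times $s'<s''\le s+C\log s$. On $[s,s']$ the delayed term vanishes, so $\dot u\le u+8\e_0$. Therefore
\[
u(t)+8\e_0\ge e^{t-s'}\rho(s')\qquad(s\le t\le s').
\]
Since $\e_0=o(\rho_0)$, this shows that $s'-s>\tau$ and that $u\ge\frac12e^{-\tau}\rho_0$ on $[s'-\tau,s'']$.

(b) For $t\in[s'',s''+\tau]$ we therefore have $J=u(t-\tau)\ge\frac12e^{-\tau}\rho_0$. At these times, while $2\le\xi\le7$, the choice of $\Lambda$ gives
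\[
\dot u\ge(2+5/\tau)\rho_0-\rho-3v-(7\rho)^{p/2}\ge5\rho_0/\tau .
\]
As $\rho$ decreases, $\dot\xi\ge5/\tau$. So $u$ meets $7\rho$ at a time $s'''\le s''+\tau\le s+T/8$.

(c) On $[s,s+T/2]$ we have $0\le\vartheta-2\pi n\le\frac12$, so $2\cos\vartheta-1\ge\frac34$. At these times, wherever $6\rho\le u\le m/4$, (\ref{ode}) gives
\[
\dot u\ge\tfrac34v-(m/4)^{p/2}\ge\tfrac14v_0 .
\]
Hence $u$ rises at least at this speed until it reaches $m/4$, and it cannot then fall below that level before time $s+T/2$. It follows that $u\ge m/32$, and so $X\ge m/64$, on $[s+T/4,s+T/2]$.

We have shown that, for all large $n$,
\[
\|X(t)\|_k\ge(c_*/2)^{1/k}\,m_n/64\qquad\text{on }[s_n+T_n/4,\ s_n+T_n/2].
\]
This interval lies in $[s_n,s_{n+1}]$ and fills at least $1/28$ of it. Since $\rho$ decreases, for some $n_1$ we obtain
\[
\int_0^\infty\|X(t)\|_k^r\,dt\ge c\int_{s_{n_1}}^\infty\rho(t)^{4r/(p+2)}dt .
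\]
The right side is infinite when $4r/(p+2)<p$, that is, when $r<p^*$.

\emph{Step 5: the case $p=2$.} Here $p^*=2$. Take $f=-x+\rho(t)$ and $g=0$. Assumption \ref{A2} holds with $U=x^2+C\int_t^\infty(\rho^2+h^2)$, $U_1=x^2/4$, $\alpha_1=2$, $\alpha_2=1$ and small $\beta_i$. The other hypotheses follow as in Step 1. The solution is
\[
X(t)=e^{-t}\big(\eta(0)+\tfrac12B(t)\big)+\int_0^te^{s-t}\rho(s)\,ds .
\]
Thus $X(t)/\rho(t)\to1$ almost surely under $P_0$. So $\|X(t)\|_k\ge c\rho(t)$ for large $t$, and $\rho\notin L^r$ for $r<2$.
\end{proof}

\begin{rmk}
The loss from $p$ to $p^*$ requires ambiguity. Under each single $P\in\mathcal P$, Theorem \ref{main}(a) and Fubini's theorem give $\int_0^\infty E^P|X|^pdt<\infty$.

When $h\equiv0$, the loss also requires the delay. If $f$ and $g$ do not depend on $y$, then $X$ lies between the solutions of $\dot x=\min_a(f+ag)$ and $\dot x=\max_a(f+ag)$. Each of these solves (\ref{sdde}) for a deterministic volatility, so it belongs to $L^p$, and $\int_0^\infty\hE|X|^pdt<\infty$. By contrast, the delayed example for $p>2$ still works with $h\equiv0$ and $\eta=0$. In that case $X$ vanishes until the release, and Step 4 applies unchanged.
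\end{rmk}

\section{Conclusion}

For scalar $G$-SDDEs with additive noise and $\lo<\hi$, Assumptions \ref{A1}--\ref{A3} guarantee $\int_0^\infty\hE|X(t)|^rdt<\infty$ exactly when $r\ge p(p+2)/4$. They also guarantee quasi sure convergence to zero and convergence of every upper moment. Thus the lower expectation in the conclusion $\int_0^\infty\mathcal E|X(t)|^pdt<\infty$ of \cite{FFMY} can be replaced by the upper one throughout this class when $p=2$, and for no larger $p$. Our example for $p>2$ has time-dependent coefficients and a delayed $d\langle B\rangle$ term. We have not determined the best exponent for autonomous coefficients or for $g\equiv0$.

\end{document}
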